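# On the undecidability of choosing a sliding surface from boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system is considered whose controls are discontinuous on hyperplanes. Some coefficients of the hyperplanes are given. The others, which are not bounded in advance, must be chosen so that the sliding motion from a given point meets a condition at a given time. We prove that no algorithm decides whether this is possible. This holds for one fixed stable system of large dimension, with rational data and a single input, in which some terminal coordinates are prescribed and only their values vary. The gain factor may be either prescribed or free. If it is free, one cannot even distinguish an attainable target from a target which every hyperplane of the given form misses by at least 1, and approximate attainability is $\Pi^0_2$-complete. The single-input systems constructed are not controllable. With three inputs and a free gain factor, undecidability persists for a controllable system whose whole terminal state is prescribed.

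## 1. Introduction

A control which switches on a surface can confine the state of a system to this surface. The resulting sliding motion is governed by the surface itself, so the choice of the surface is the central step of sliding mode design (Filippov, 1988; Utkin, 1992). For a linear system one usually takes hyperplanes and selects their coefficients to make the sliding motion stable.

Fominyh (2022) posed a different design problem. The structure of the hyperplanes is known, and their remaining coefficients must be found so that the sliding trajectory satisfies boundary conditions on a finite interval. He reduced this problem to the minimization of a functional and applied a descent method. He left open when a solution exists, and assumed existence for targets close to an attainable one.

Related problems suggest that a criterion should be available. If the feedback gain may depend on time, the Kalman rank condition allows one to steer even the whole transition matrix (Abdelgalil and Georgiou, 2024). The choice of hyperplanes of a given structure amounts to the choice of a constant output feedback. Stabilization by such a feedback is NP-hard (Ahmadi et al., 2026; Löfberg, 2026), but it is decidable by quantifier elimination (Anderson, Bose and Jury, 1975).

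The aim of this paper is to show that the boundary value problem has no effective criterion, already for one input and one hyperplane. Let $W\subset[0,1]$ be any union of rational segments listed by an algorithm. We construct a stable single-input system, of large dimension independent of $W$, in which the values $(1,\tau,0,\dots,0)$, $\tau\in[0,1]$, of certain terminal coordinates are attainable exactly when $\tau\in W$. If the gain factor may be taken as large as needed, the least possible terminal error is moreover comparable to the distance from $\tau$ to $W$ (Theorem 7.1). In that case the approximate problem is unsolvable too. Theorem 8.1 treats the exact problem with a prescribed gain factor. Theorem 9.1 treats controllable three-input systems with a free gain factor and a completely fixed right endpoint. The unknown coefficients are unrestricted real numbers throughout.

The idea of transferring Hilbert's tenth problem to analysis through the zeros of the sine, with a polynomial weight which suppresses errors, is due to Richardson (1968). Adler (1969) obtained undecidability for systems of nonlinear differential equations. The closest linear result known to us is that of Ouaknine et al. (2016): solvability of $e^{A_1t_1}\cdots e^{A_kt_k}=C$ is undecidable for noncommuting matrices. In control terms this is a switched system with unknown durations. Recent undecidability theorems for stability (Korda, 2026; Shevchenko, Liu and Liu, 2026) concern nonlinear fields on an infinite interval.

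In our problem the motion is linear and time-invariant, the duration is fixed, and with one input all the unknowns enter linearly in one row of the matrix. The main difficulty is to make this single feedback loop both multiply the unknowns and test them for integrality. We assign the two tasks to the odd and the even part of one scalar function of time.

## 2. Basic definitions and notations

We write $\mathbb N=\{0,1,2,\dots\}$, $|x|=\sum_i|x_i|$ and $D=d/dt$. The Euclidean norm is $\|\cdot\|$, an identity matrix is $E$, and $\mathbf e_i$ are the standard basis vectors. A matrix is Hurwitz if its eigenvalues have negative real parts. For functions on $[-1,1]$ we put
$$\langle y,\psi\rangle=\int_{-1}^1y(t)\psi(t)\,dt,\qquad f_{\rm ev}(t)=\tfrac12\big(f(t)+f(-t)\big).$$
A polynomial is called rational if its coefficients are rational.

**Definition 2.1.** A set $W$ is an *enumerable union of segments* if $W=\bigcup_{k\in\mathbb N}[a_k,b_k]$, where the rational numbers $0\le a_k\le b_k\le1$ are computed from $k$ by an algorithm.

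We use the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form (Jones, 1982; Matiyasevich, 1993).

**Theorem 2.2.** *There are integers $r\ge3$ and $\delta$ with the following property. Every recursively enumerable set $S\subset\mathbb N^3$ is the projection, on the first three coordinates, of $\{\nu\in\mathbb N^r: Q(\nu)=0\}$ for some integer polynomial $Q$ of degree at most $\delta$.*

The numbers $r$ and $\delta$ are fixed from now on.

A decision problem belongs to $\Pi^0_2$ if it can be written as $\forall i\,\exists j\,R$ with a decidable relation $R$. Deciding whether a program halts on all inputs is complete for this class (Rogers, 1967).

## 3. Statement of the problem

Consider the system
$$\dot x=Ax+Bu,\qquad x(0)=x_0\ne0,\qquad B=(\mathbf e_1,\dots,\mathbf e_m),$$
in $\mathbb R^n$, with the controls $u_j=-\alpha|x|\operatorname{sign}s_j(x,c)$ and the surfaces
$$s_j(x,c)=x_j+\sum_{i\in\Lambda_j}c_{ij}x_i=0,\qquad j=1,\dots,m. \tag{1}$$
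Here $\alpha>0$ is the gain factor, the sets $\Lambda_j\subset\{m+1,\dots,n\}$ are given, and the real coefficients $c=(c_{ij})$ are unknown. On the surfaces the motion obeys
$$\dot x_j\in A_jx+[-\alpha,\alpha]\,|x|,\qquad j\le m, \tag{2}$$
$$\dot x_j=A_jx,\qquad j>m, \tag{3}$$
where $A_j$ are the rows of $A$. For a given list of indices $J$ and a target $\xi$ we require
$$x_J(T)=\xi. \tag{4}$$
This is the problem of Fominyh (2022, Section 3) in the special case where the known coefficients of the hyperplanes are 0 and 1.

Call $c$ *admissible* if $s(x_0,c)=0$. Eliminating $x_1,\dots,x_m$ from (3) by (1) gives a linear equation of order $n-m$, whose matrix we call the *sliding matrix*. Thus an admissible $c$ determines exactly one function $x(t,c)$ which starts at $x_0$ and satisfies (1) and (3). This function is analytic and does not vanish, so it satisfies (2) on $[0,T]$ for all sufficiently large $\alpha$. Accordingly, the problem has two versions.

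**Problem A (free gain factor).** Find an admissible $c$ for which $x(\cdot,c)$ satisfies (4).

**Problem B (prescribed gain factor).** Given $\alpha$, find an admissible $c$ for which $x(\cdot,c)$ satisfies (2) and (4).

The least terminal error in Problem A is
$$\mu(\xi)=\inf\{|x_J(T,c)-\xi| : c\text{ is admissible}\}.$$

By a *system* we mean the data $A,x_0,\Lambda_1,\dots,\Lambda_m,J$, with $A$ and $x_0$ rational. We take $T=2$. Any other rational $T>0$ is obtained by rescaling time.

**Remark 1.** Let $m=1$ and fix $c$. For large $\alpha$, every closed-loop trajectory satisfies $\frac d{dt}|s|\le-|s|$ almost everywhere. If the sliding matrix is Hurwitz, all trajectories then tend to zero exponentially. The solutions constructed in Sections 7 and 8 have a Hurwitz sliding matrix, so those theorems hold whether or not this property is required.

## 4. Reduction to a scalar equation

For $p=(p_1,\dots,p_d)\in\mathbb R^d$ put $p_0=1$ and
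$$P(X)=\sum_{i=0}^dp_iX^{d-i},\qquad \|p\|^2=\sum_{i=0}^dp_i^2\ge1.$$
Note that $p_0$ is included in this norm.

Let $\mathcal F$ be a linear space spanned by rational polynomials in $t$ of degree at most $h$. Let $\psi_1,\dots,\psi_\ell$ be rational polynomials of degree at most $h$. For $(p,f)\in\mathbb R^d\times\mathcal F$ consider the Cauchy problem
$$P(-D^2)y=f,\qquad y(-1)=y'(-1)=\dots=y^{(2d-1)}(-1)=0, \tag{5}$$
and the terminal vector
$$\Gamma(y)=\big(\langle y,\psi_1\rangle,\dots,\langle y,\psi_\ell\rangle,\ y(1),y'(1),\dots,y^{(2d-1)}(1)\big).$$

**Lemma 4.1.** *For every $M>0$ there is a single-input system, of dimension depending only on $d,h,\ell$ and with $A+E$ nilpotent, which has the following properties.*

*(a) The vectors $c$ correspond bijectively to the pairs $(p,f)\in\mathbb R^d\times\mathcal F$. A vector $c$ is admissible if and only if $f(-1)=0$, and then $x_J(2,c)=\Gamma(y)$, where $y$ solves (5).*

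*(b) If all roots of $P$ are real and positive, the sliding matrix is Hurwitz.*

*(c) Every smooth $y$ with $y^{(k)}(-1)=0$ for $0\le k\le2d$ generates a solution $x$ of (3) such that $x(0)=x_0$, $x_J(2)=\Gamma(y)$ and, for every $c$,*
$$|s(x(t+1),c)|=e^{1-t}\,|P(-D^2)y(t)-f(t)|,\qquad -1\le t\le1.$$
*This solution satisfies (2) if $|y^{(2d+1)}|\le\alpha M$ on $[-1,1]$.*

*Proof.* Put $\hat x(t)=e^{t-1}x(t+1)$ and $\hat u(t)=e^{t-1}u(t+1)$. Then
$$\dot{\hat x}=(A+E)\hat x+B\hat u,\qquad \hat x(-1)=e^{-2}x_0,\qquad \hat x(1)=x(2).$$
We define $A+E$ by listing three groups of coordinates of $\hat x$.

The first group is the chain $\dot y_k=y_{k+1}$ for $0\le k<2d$, $\dot y_{2d}=\hat u$, with zero initial values. The actuated coordinate is $\hat x_1=y_{2d}$. We write $y=y_0$.

For the second group choose a rational basis $b_0,\dots,b_h$ of the polynomials of degree at most $h$ which contains a basis of $\mathcal F$. The coordinates $v_0,\dots,v_h$ obey the constant linear differential equations satisfied by $b_0,\dots,b_h$. Their entries in $x_0$ are $M_0b_i(-1)$, so $v_i(t)=e^{-2}M_0b_i(t)$. The $b_i$ have no common zero. Hence we can choose the integer $M_0$ so that $\sum_i|v_i(t)|\ge M$ on $[-1,1]$.

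The third group has one coordinate $w_\psi$ for each member $\psi$ of the list $1,t,\dots,t^h,\psi_1,\dots,\psi_\ell$. Its initial value is zero, and
$$\dot w_\psi=\psi(1)y_0-w_{\psi'}. \tag{6}$$
Here $w_{\psi'}$ means the combination of $w_1,w_t,\dots,w_{t^h}$ with the coefficients of $\psi'$. Differentiation shows that
$$w_\psi(t)=\int_{-1}^t\psi(t'+1-t)\,y(t')\,dt',$$
so $w_\psi(1)=\langle y,\psi\rangle$.

The matrix $A+E$ is block triangular with nilpotent diagonal blocks. Let $J$ list $w_{\psi_1},\dots,w_{\psi_\ell},y_0,\dots,y_{2d-1}$. Let $\Lambda_1$ consist of $y_0,y_2,\dots,y_{2d-2}$ and of those $v_i$ for which $b_i$ belongs to the basis of $\mathcal F$. After renaming the coefficients,
$$(-1)^ds(\hat x,c)=P(-D^2)y-f.$$
This gives (a) and the identity in (c). Inclusion (2) means $|y^{(2d+1)}|\le\alpha|\hat x|$, and $|\hat x|\ge M$, which completes (c).

Finally, the sliding matrix plus $E$ is block triangular. Two of its diagonal blocks are nilpotent, and the third has the characteristic polynomial $(-1)^dP(-\lambda^2)$. Under the assumption of (b), all eigenvalues of the sliding matrix therefore have real part $-1$. ∎

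## 5. Polynomial relations between the coefficients of the surface

The restrictions available in Lemma 4.1 are linear in $f$ and in $y$. We now show that they can impose arbitrary polynomial relations on $p$.

Let $\rho=(\rho_0,\rho_1,\rho_2)$ be auxiliary variables, and let $\Delta\ge1$. Suppose we are given rational polynomials
$$G_k(p,\rho)=\sum_{l,\gamma}G_{k,(l,\gamma)}\,\rho_l\,p^\gamma\quad(k=1,\dots,\kappa),\qquad g(p,t)=\sum_\gamma g_\gamma(t)\,p^\gamma,$$
where $l\in\{0,1,2\}$ and $\gamma\in\mathbb N^d$. Assume that $G_k$ has degree at most $\Delta_k\le\Delta$ in $p$, and that $g$ has degree at most $\Delta_0$ in $p$, where $1\le\Delta_0\le\Delta$. Assume also that the $g_\gamma$ are even and have degree at most $4d$.

**Lemma 5.1.** *One can choose $\mathcal F$, odd polynomials $\psi_1,\dots,\psi_\ell$ and a constant $C$, with $h$ and $\ell$ depending only on $d,\Delta,\kappa$, so that the following holds.*

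*(a) Let $y$ solve (5) for some $(p,f)\in\mathbb R^d\times\mathcal F$. Let $\xi=(\xi_1,\dots,\xi_\kappa,0,\dots,0)$ and $\varepsilon=|\Gamma(y)-\xi|$. Then there is $\rho\in\mathbb R^3$ such that*
$$|G_k(p,\rho)-\xi_k|\le C\varepsilon\|p\|^{\Delta_k},\qquad k=1,\dots,\kappa, \tag{7}$$
$$\max_{[-1,1]}|f_{\rm ev}-\rho_0\,g(p,\cdot)|\le C\varepsilon\|p\|^{\Delta_0}. \tag{8}$$

*(b) For all $p,\rho$ there is an odd polynomial $y_{p,\rho}$ of degree at most $h$, divisible by $(1-t^2)^{2d+1}$ and with coefficients bounded by $C|\rho|\,\|p\|^\Delta$, such that*
$$\Gamma(y_{p,\rho})=(G(p,\rho),0,\dots,0),\qquad f_{p,\rho}:=\rho_0\,g(p,\cdot)+P(-D^2)y_{p,\rho}\in\mathcal F.$$

*Proof.* Put $\phi_j=(-1)^jt^{2j+1}/(2j+1)!$ for $j\ge0$, and $\phi_j=0$ for $j<0$. Then $-D^2\phi_j=\phi_{j-1}$.

Let $N$ be the number of labels $\beta=(l,\gamma)$ with $|\gamma|\le\Delta$. Assign to them, in any order, the positions
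$$j(\beta)=0,\ d+1,\ \dots,\ (N-1)(d+1).$$
Put $H=N(d+1)-1$ and $h=4d+2H+3$. The other integers in $[0,H]$ are called *empty* positions. Define
$$R_\beta=\langle y,\phi_{j(\beta)}\rangle,\qquad F_{\beta,i}=\langle f,\phi_{j(\beta)+d-i}\rangle,\quad 0\le i\le d.$$
Let $\mathcal F$ consist of the polynomials $f$ of degree at most $h$ such that
$$F_{(l,\gamma+\mathbf e_i),0}=F_{(l,\gamma),i}\qquad(|\gamma|<\Delta,\ 1\le i\le d,\ l=0,1,2), \tag{9}$$
$$f_{\rm ev}=\sum_\gamma F_{(0,\gamma),0}\;g_\gamma. \tag{10}$$
These are homogeneous linear equations with rational coefficients. Put $\psi_k=\sum_\beta G_{k,\beta}\phi_{j(\beta)}$ for $k\le\kappa$. The remaining $\psi_k$ are the $\phi_j$ with empty $j$.

(a) Integrate by parts. The boundary terms at $-1$ vanish, and those at $1$ are $O(\varepsilon\|p\|)$. Therefore
$$F_{\beta,i}=\sum_{k=0}^dp_k\,\langle y,\phi_{j(\beta)+k-i}\rangle+O(\varepsilon\|p\|).$$
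For $k\ne i$ the index $j(\beta)+k-i$ is negative or empty, so the corresponding integral has modulus at most $\varepsilon$. Hence
$$F_{\beta,i}=p_iR_\beta+O(\varepsilon\|p\|). \tag{11}$$
Since $p_0=1$, equations (9) give
$$R_{(l,\gamma+\mathbf e_i)}=p_iR_{(l,\gamma)}+O(\varepsilon\|p\|).$$
Put $\rho_l=R_{(l,0)}$. Induction on $|\gamma|$ yields
$$R_{(l,\gamma)}=\rho_l\,p^\gamma+O(\varepsilon\|p\|^{|\gamma|}). \tag{12}$$
Now (7) follows from (12) and $|\langle y,\psi_k\rangle-\xi_k|\le\varepsilon$. Estimate (8) follows from (10), (11) and (12).

(b) The Gram matrix of $\phi_0,\dots,\phi_H$ with the weight $(1-t^2)^{2d+1}$ is nonsingular. So there is a unique
$$y_{p,\rho}\in(1-t^2)^{2d+1}\operatorname{span}\{\phi_0,\dots,\phi_H\}$$
which is orthogonal to $\phi_j$ for all empty $j$ and has $R_{(l,\gamma)}=\rho_lp^\gamma$. Its degree, coefficients and terminal vector are as stated.

The numbers $F_{\beta,i}$ of $f_{p,\rho}$ depend only on its odd part $P(-D^2)y_{p,\rho}$. The integration by parts above now has no error terms, so $F_{(l,\gamma),i}=p_i\rho_lp^\gamma$. This implies (9) and (10). ∎

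## 6. A Diophantine equation as a condition on the frequencies

Fix an enumerable union of segments $W$. Let $S$ be the set of triples $(\nu_1,\nu_2,\nu_3)\in\mathbb N^3$ for which
$$\Big[\frac{\nu_1}{1+\nu_3},\ \frac{\nu_1+\nu_2}{1+\nu_3}\Big]$$
is one of the listed segments. This set is recursively enumerable. Let $Q$ be a polynomial given for it by Theorem 2.2.

Introduce $q=r+5$ real variables $z=(\zeta_1,\dots,\zeta_r,\theta,\theta',\eta,\eta',\sigma)$, and put
$$\nu_j=\zeta_j^2,\qquad\omega_0=3+\theta^2,\qquad\omega_j=\omega_{j-1}+(1+\nu_j)\omega_0,\qquad j=1,\dots,r.$$
For every $z$ the frequencies $\omega_j$ are at least 3 and differ from one another by at least 3. Let
$$\Psi(z)=\big(\theta^2+\theta'^2-1,\ \ \eta^2+\eta'^2-1,\ \ (1+\nu_3)\sigma-\nu_1-\nu_2\eta^2,\ \ Q(\nu)\big).$$

Call $z$ *arithmetic* if $\Psi(z)=0$ and $\sin\omega_j=0$ for all $j$. For such a point $\omega_0\in[3,4]$, so $\omega_0=\pi$. Then all $\nu_j$ belong to $\mathbb N$, and $\sigma\in W$. Conversely, every point of $W$ is obtained by taking $\theta^2=\pi-3$, a suitable zero $\nu\in\mathbb N^r$ of $Q$ and a suitable $\eta\in[0,1]$. Thus
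$$W=\{\sigma: z\text{ is arithmetic}\}. \tag{13}$$

We need a polynomial $P$ which has the roots $\omega_j^2$ and whose coefficients determine $z$. Put
$$U_z(X)=\prod_{j=0}^r(X-\omega_j^2),\qquad d=r+q+2.$$

**Lemma 6.1.** *There is a monic polynomial $V_z(X)$ of degree $q+1$, whose coefficients are rational polynomials in $z$, with the following properties.*

*(a) For every $z$ all roots of $V_z$ are real and positive, and $|V_z(\omega_j^2)|\ge1$ for all $j$.*

*(b) Let $\mathbf p(z)\in\mathbb R^d$ be the coefficient vector of $P_z=U_zV_z$. There is a rational polynomial map $Z$ with $Z(\mathbf p(z))=z$.*

*Proof.* Let $L=L_0(1+\|z\|^2+\omega_r^2)$, where $L_0\ge4$ is an integer. Define $V_z$ as the quotient in the division with remainder of
$$\Pi(X)=X^{r+1}\prod_{k=1}^{q+1}(X-kL)+\sum_{i=1}^qz_iX^{d-1-i}$$
by $U_z$.

The remainder has degree at most $r$. Hence $P_z$ and $\Pi$ have the same coefficients of $X^{r+1},\dots,X^d$. This means
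$$p_1=-\tfrac12(q+1)(q+2)L,\qquad p_{i+1}=z_i+k_iL^{i+1}\quad(1\le i\le q),$$
with fixed integers $k_i$. These equalities express first $L$ and then $z$ as rational polynomials in $p$, which proves (b).

As $L_0\to\infty$, we have coefficientwise and uniformly in $z$
$$L^{-d}\Pi(LX)\to X^{r+1}\prod_{k=1}^{q+1}(X-k),\qquad L^{-r-1}U_z(LX)\to X^{r+1}.$$
Division by a monic polynomial is continuous, so $L^{-q-1}V_z(LX)\to\prod_k(X-k)$ uniformly in $z$. Fix $L_0$ so large that this polynomial always changes sign on each interval $[k-\frac12,k+\frac12]$, $1\le k\le q+1$. Then all roots of $V_z$ are real and exceed $L/2$. Since $\omega_j^2\le L/4$ and $L\ge4$, we obtain (a). ∎

Next we construct the even part of the right-hand side. Let $y_z^*$ solve $U_z(-D^2)y=1$ with zero Cauchy data at $t=1$. Partial fractions give
$$y_z^*(t)=\frac1{U_z(0)}+\sum_{j=0}^r\frac{\cos\omega_j(t-1)}{\omega_j^2\,U_z'(\omega_j^2)}. \tag{14}$$
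The differential equation has leading coefficient $\pm1$. Hence each derivative of $y_z^*$ at $t=1$ is a rational polynomial in $z$.

Let $y_z^\circ$ be the even polynomial of degree at most $4d$ whose derivatives of orders $0,\dots,2d$ at $t=1$ agree with those of $y_z^*$. It is obtained by Hermite interpolation at $\pm1$ with symmetric data. Put
$$g_z=P_z(-D^2)(y_z^*-y_z^\circ)=V_z(0)-P_z(-D^2)y_z^\circ. \tag{15}$$
This is a rational polynomial in $(z,t)$, even and of degree at most $4d$ in $t$.

**Lemma 6.2.** *For every $z\in\mathbb R^q$ and $j=0,\dots,r$,*
$$\langle g_z,\cos\omega_jt\rangle=2V_z(\omega_j^2)\,\frac{\sin\omega_j}{\omega_j}.$$

*Proof.* Write $\omega=\omega_j$ and $P_z(X)=(X-\omega^2)\tilde P(X)$. The function $\chi=\tilde P(-D^2)y_z^\circ$ is even. At $t=1$ it has the same value and first derivative as
$$\tilde P(-D^2)y_z^*=\frac{V_z(\omega^2)\cos\omega(t-1)-V_z(0)}{\omega^2},$$
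where we have used (14). Thus $\chi'(1)=0$ and $\omega^2\chi(1)=V_z(\omega^2)-V_z(0)$.

By (15), $g_z=V_z(0)+\chi''+\omega^2\chi$. Consequently
$$\int_0^1g_z\cos\omega t\,dt=V_z(0)\frac{\sin\omega}\omega+\chi'(1)\cos\omega+\omega\chi(1)\sin\omega=V_z(\omega^2)\frac{\sin\omega}\omega.$$
The integrand is even, and the lemma follows. ∎

From now on Lemma 5.1 is applied with $g(p,t)=g_{Z(p)}(t)$. We write $\sigma(p)$ for the last component of $Z(p)$ and put
$$\Phi(p)=\big(p-\mathbf p(Z(p)),\ \Psi(Z(p))\big).$$
The degrees of $g$, $\sigma$ and $\Phi$ are bounded in terms of $r$ and $\delta$.

**Lemma 6.3.** *Let a system be built by Lemmas 5.1 and 4.1 from this $g$ and any $G$. Let $z$ be arithmetic, $p=\mathbf p(z)$ and $\rho\in\mathbb R^3$. Then $\Phi(p)=0$, the pair $(p,f_{p,\rho})$ is admissible, and its sliding matrix is Hurwitz. The solution of (5) is*
$$y=y_{p,\rho}+\rho_0(y_z^*-y_z^\circ). \tag{16}$$
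*Its derivatives of orders $0,\dots,2d$ vanish at $\pm1$, and $\Gamma(y)=(G(p,\rho),0,\dots,0)$.*

*Proof.* We have $Z(p)=z$, so $\Phi(p)=0$. All $\omega_j$ are multiples of $\pi$, so function (14) is even. Hence $y_z^*-y_z^\circ$ is even, and its derivatives of orders $0,\dots,2d$ vanish at both ends. It contributes nothing to $\Gamma$, because the $\psi_k$ are odd.

By (15) and Lemma 5.1(b), function (16) solves (5) with $f=f_{p,\rho}$ and has the stated terminal vector. Evaluating the equation at $-1$ gives $f(-1)=0$. Stability follows from Lemmas 6.1(a) and 4.1(b). ∎

## 7. Attainable targets in the case of a free gain factor

Put $\xi(\tau)=(1,\tau,0,\dots,0)$.

**Theorem 7.1.** *There is a number $n$ with the following property. For every enumerable union of segments $W$ there are a single-input system of dimension $n$ with a Hurwitz matrix $A$ and a constant $C$ such that, for all $\tau\in[0,1]$:*

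*(a) Problem A with the target $\xi(\tau)$ is solvable if and only if $\tau\in W$, and then it has a solution with a Hurwitz sliding matrix;*

*(b) $C^{-1}\operatorname{dist}(\tau,W)\le\mu(\xi(\tau))\le\operatorname{dist}(\tau,W)$.*

*Moreover, the set of attainable targets is invariant under multiplication by positive numbers.*

*Proof.* Let $K$ be a large integer, specified below. Apply Lemmas 5.1 and 4.1 with $M=1$, $\Delta=2K$ and
$$G(p,\rho)=\big(\rho_1,\ \ \rho_2,\ \ \rho_0-\rho_1\|p\|^{2K},\ \ \rho_0\sigma(p)-\rho_2\|p\|^{2K},\ \ \rho_0\Phi(p)\big). \tag{17}$$
Multiplying $f$ by a number multiplies $y$ by the same number. This proves the last assertion.

Let $\tau\in W$. By (13) there is an arithmetic $z$ with $\sigma=\tau$. Lemma 6.3 with $\rho=(\|p\|^{2K},1,\tau)$ gives a solution with a Hurwitz sliding matrix. This proves sufficiency in (a) and the upper bound in (b).

It remains to prove the following claim.

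*There are $\varepsilon_0>0$ and $C$ with this property. If $y$ solves (5) for some $(p,f)\in\mathbb R^d\times\mathcal F$, $\tau\in[0,1]$ and $\varepsilon=|\Gamma(y)-\xi(\tau)|\le\varepsilon_0$, then $|\tau-\bar\sigma|\le C\varepsilon$ for some $\bar\sigma\in W$.*

Indeed, for $\varepsilon=0$ the claim gives necessity in (a). It also gives the lower bound in (b), because $\operatorname{dist}(\tau,W)\le1\le\varepsilon/\varepsilon_0$ when $\varepsilon\ge\varepsilon_0$.

Below, $a$ denotes various exponents which depend only on $r$ and $\delta$, and in particular not on $K$. The constants $C$ may depend on $W$ and $K$, but not on $p,f,\tau$. A quantity is called *moderate* if it is bounded by $C\|p\|^a$. We write $X\approx Y$ if
$$|X-Y|\le C\varepsilon\|p\|^{a-2K}.$$
This relation is preserved under multiplication by moderate quantities.

Only finitely many exponents $a$ occur. We fix $K$ so that $2K$ exceeds all of them and the degree bounds for $g,\sigma,\Phi$. Then $K$, and hence $n$, does not depend on $W$. Also $X\approx Y$ implies $|X-Y|\le C\varepsilon$, which is as small as we need if $\varepsilon_0$ is small.

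*Step 1: the algebraic relations.* Take $\rho$ from Lemma 5.1(a). By (7) for the first four components of (17),
$$\rho_1=1+O(\varepsilon),\qquad \rho_2=\tau+O(\varepsilon),$$
$$\rho_0=\|p\|^{2K}(1+O(\varepsilon)),\qquad\rho_0\,\sigma(p)=\|p\|^{2K}(\tau+O(\varepsilon)).$$
Therefore
$$\rho_0\ge\tfrac12\|p\|^{2K},\qquad\sigma(p)=\tau+O(\varepsilon). \tag{18}$$

Put $z=Z(p)$. Its components, the frequencies $\omega_j$ and the coefficients of $g_z$ are moderate. The degrees of $\Phi$ and $g$ do not depend on $K$. Dividing (8) and the remaining estimates (7) by $\rho_0$, we thus get
$$p\approx\mathbf p(z),\qquad\Psi(z)\approx0,\qquad f_{\rm ev}/\rho_0\approx g_z\ \text{ uniformly on }[-1,1]. \tag{19}$$

*Step 2: the frequencies.* Let $\Omega(\omega)=P(\omega^2)$. By (19),
$$\Omega(\omega_j)\approx0,\qquad\Omega'(\omega_j)\approx2\omega_jU_z'(\omega_j^2)V_z(\omega_j^2).$$
The last expression has modulus at least 6, so $|\Omega'(\omega_j)|\ge1$. The quotient $\Omega'/\Omega$ is the sum of $1/(\omega-\tilde\omega)$ over the $2d$ roots $\tilde\omega$ of $\Omega$. Hence some complex root $\tilde\omega_j$ satisfies $|\tilde\omega_j-\omega_j|\le2d\,|\Omega(\omega_j)|$. In particular $\tilde\omega_j\approx\omega_j$ and $|\tilde\omega_j-\omega_j|\le1$.

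Since $P(-D^2)\cos\tilde\omega_jt=0$, integration by parts in (5) leaves only the boundary terms at $t=1$:
$$|\langle f_{\rm ev},\cos\tilde\omega_jt\rangle|=|\langle f,\cos\tilde\omega_jt\rangle|\le C\varepsilon\|p\|\,(2+\omega_j)^{2d}.$$
Divide by $\rho_0$ and use (18) and (19). We obtain $\langle g_z,\cos\tilde\omega_jt\rangle\approx0$, and hence $\langle g_z,\cos\omega_jt\rangle\approx0$. By Lemmas 6.2 and 6.1(a),
$$\sin\omega_j\approx0,\qquad j=0,\dots,r.$$

*Step 3: rounding.* It follows that $\omega_j\approx\pi N_j$ for some integers $N_j$. The first component of $\Psi(z)\approx0$ gives $3\le\omega_0\le5$, so $\omega_0\approx\pi$. Therefore
$$\nu_j=\frac{\omega_j-\omega_{j-1}}{\omega_0}-1\approx\bar\nu_j:=N_j-N_{j-1}-1.$$
Since $\nu_j\ge0$, the integers $\bar\nu_j$ are nonnegative. Next, $Q(\bar\nu)\approx Q(\nu)\approx0$. The number $Q(\bar\nu)$ is an integer, so it is zero. Thus
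$$\bar\sigma=\frac{\bar\nu_1+\bar\nu_2\min(\eta^2,1)}{1+\bar\nu_3}\in W.$$
The second and third components of $\Psi(z)\approx0$ give $\sigma(p)\approx\bar\sigma$. Together with (18), this proves the claim. ∎

**Corollary 7.2.** *Each of the following statements about Problem A holds for some fixed single-input system of dimension $n$ with a Hurwitz matrix $A$.*

*(a) No algorithm distinguishes the integer targets which are attainable from those with $\mu(\xi)\ge1$. Moreover, no computable function of an attainable integer target bounds the least norm of a solution $c$.*

*(b) The problem of deciding whether $\mu(\xi)=0$ for a rational target $\xi$ is $\Pi^0_2$-complete.*

*(c) The supremum of those $\tau\in[0,1]$ for which $\xi(\tau)$ is attainable is a noncomputable number.*

*Proof.* (a) Let $S_0$ be a recursively enumerable, nonrecursive set of positive integers, and let $W=\{2^{-k}:k\in S_0\}$. Take the constant $C$ of Theorem 7.1 to be an integer, and consider the target $2^{k+1}C\,\xi(2^{-k})$. It is attainable if $k\in S_0$. Otherwise $\operatorname{dist}(2^{-k},W)\ge2^{-k-1}$, so by homogeneity its least error is at least 1.

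The terminal error is a computable continuous function of $c$, and the admissible $c$ form a rational subspace. Hence the minimum of the error over the admissible $c$ in a given ball about the origin can be computed to within $1/3$. A computable bound on a solution would therefore decide membership in $S_0$.

(b) The equality $\mu(\xi)=0$ says that for every $j\ge1$ some rational admissible $c$ has error less than $1/j$. Such a strict inequality, when true, is verified by a finite computation. So the problem is in $\Pi^0_2$.

Let $W$ consist of the points $2^{-k}(1+2^{-j-1})$, $k\ge1$, $j\ge0$, such that the $k$-th program halts on all inputs less than $j$. Then $\operatorname{dist}(2^{-k},W)=0$ if and only if this program halts on all inputs. It remains to apply Theorem 7.1(b).

(c) Take $W=\bigcup_k[0,b_k]$, where $(b_k)$ is a computable increasing sequence of rationals in $[0,1]$ with a noncomputable limit (Specker, 1949). ∎

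**Remark 2.** The claim in the proof of Theorem 7.1 does not use admissibility, and $J$ does not contain the index 1. Regard $x_1$ as the input of equations (3), and regard (1) as the feedback $x_1=-\sum_{i\in\Lambda_1}c_{i1}x_i$. Then Theorem 7.1 and Corollary 7.2 also hold for steering prescribed coordinates of a stable single-input linear system, in a given time, by constant output feedback.

## 8. Attainable targets in the case of a prescribed gain factor

The trajectories of Section 7 may be very large. If $\alpha$ is prescribed, Gronwall's inequality bounds all solutions of (2), (3) from $x_0$ in advance. We show that the exact problem remains undecidable.

We also describe the behaviour of the functional of Fominyh (2022). For $m=1$, on functions $x$ which start at $x_0$ and satisfy (2) and (3), it reduces to
$$I=\tfrac12\|x_J(T)-\xi\|^2+\tfrac12\int_0^Ts^2(x(t),c)\,dt.$$
On other functions starting at $x_0$ it has an additional positive term which measures the violation of (2), (3). Its zeros are exactly the solutions of Problem B.

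**Theorem 8.1.** *There is a number $n$ with the following property. For every $\alpha>0$ and every enumerable union of segments $W$ there is a single-input system of dimension $n$ with a Hurwitz matrix $A$ such that, for all $\tau\in[0,1]$:*

*(a) Problem B with the target $\xi(\tau)$ is solvable if and only if $\tau\in W$, and then it has a solution with a Hurwitz sliding matrix;*

*(b) the infimum of $I$ is zero, whether or not $\tau\in W$.*

*Proof.* Apply Lemma 5.1 with $\Delta=2K$ and
$$G(p,\rho)=\big(\rho_0\|p\|^{2K},\ \ \rho_1\|p\|^{2K},\ \ \rho_1-\rho_0\sigma(p),\ \ \rho_0\Phi(p)\big).$$
The integer $K$ and the number $M$ in Lemma 4.1 are chosen below.

Suppose that $\xi(\tau)$ is attained. Lemma 5.1(a) with $\varepsilon=0$ gives $\rho_0\ne0$, $\sigma(p)=\tau$, $\Phi(p)=0$ and $f_{\rm ev}=\rho_0g_z$, where $z=Z(p)$. Hence $P=P_z$, and integration by parts gives $\langle f,\cos\omega_jt\rangle=0$. By Lemmas 6.2 and 6.1(a), $\sin\omega_j=0$ for all $j$. So $z$ is arithmetic, and $\tau\in W$.

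For the other assertions take any $z\in\mathbb R^q$ with $\sigma=\tau$, and put
$$p=\mathbf p(z),\qquad\rho=\|p\|^{-2K}(1,\tau,0).$$
Then $G(p,\rho)=(1,\tau,0,\rho_0\Phi(p))$. By Lemma 5.1(b), the coefficients of $y_{p,\rho}$ are bounded independently of $z$ and $\tau$.

All denominators in (14) have modulus at least 1, and $z=Z(p)$. Therefore
$$\max_{[-1,1]}|D^{2d+1}(y_z^*-y_z^\circ)|+\max_{[-1,1]}|g_z|+|\Phi(p)|\le C\|p\|^a, \tag{20}$$
where $a$ depends only on $r$ and $\delta$. Fix $K$ so that $2K$ exceeds $a$ and the degree bounds for $g,\sigma,\Phi$. Then the derivatives of order $2d+1$ of $y_{p,\rho}$ and of function (16) are bounded by a constant $C_0$ independent of $z$, $\tau$ and $M$. Choose $M\ge C_0/\alpha$.

If $\tau\in W$, take $z$ arithmetic. Lemmas 6.3 and 4.1(c) then give the solution required in (a).

For arbitrary $\tau\in[0,1]$, let $\|z\|\to\infty$ with $\sigma=\tau$. Then $\|p\|\to\infty$, because $z=Z(p)$. Take the function $x$ generated by $y_{p,\rho}$ in Lemma 4.1(c), and the vector $c$ corresponding to $(p,f_{p,\rho})$. This function satisfies (2) and (3). Its terminal error is $|\rho_0\Phi(p)|$, and $|s|\le e^2\rho_0\max|g_z|$ along it. Both quantities tend to zero by (20), which proves (b). ∎

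**Remark 3.** Take $W=\{0\}\cup\{2^{-k}:k\in S_0\}$, with $S_0$ as in Corollary 7.2. The target $\xi(0)$ is attainable, but solvability of Problem B is undecidable for the rational targets in every neighbourhood of it. Thus neither closeness to an attainable target nor the existence of arbitrarily small values of $I$ guarantees that a solution exists.

## 9. A controllable system with a fixed right endpoint

The systems of Lemma 4.1 are not controllable, and some of their terminal coordinates are free. Two additional inputs remove both features.

**Theorem 9.1.** *There is a number $n$ with the following property. For every enumerable union of segments $W$ there are a system of dimension $n$ with $m=3$, a controllable pair $(A,B)$ and $J=\{1,\dots,n\}$, rational vectors $\xi^0,\xi^1$, and a constant $C$ such that, for all $\tau\in[0,1]$:*

*(a) Problem A with the target $\xi^0+\tau\xi^1$ is solvable if and only if $\tau\in W$;*

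*(b) $\mu(\xi^0+\tau\xi^1)\ge C^{-1}\operatorname{dist}(\tau,W)$.*

*In particular, Problem A is undecidable for rational targets of one fixed system of this kind.*

*Proof.* Take $\mathcal F$, $h$ and $\psi_1,\dots,\psi_\ell$ from the proof of Theorem 7.1. Let $\mathcal H$ be the space of polynomials of degree at most $h+2$ which are divisible by $1-t^2$ and orthogonal to all $\psi_k$.

There are rational polynomials $Y^0,Y^1$ such that $Y_\tau=Y^0+\tau Y^1$ satisfies $\langle Y_\tau,\psi_k\rangle=\xi_k(\tau)$ for $k=1,\dots,\ell$. Indeed, in the notation of Lemma 5.1, prescribe the moments
$$R_{(1,0)}=-R_{(1,2K\mathbf e_1)}=1,\qquad R_{(2,0)}=-R_{(2,2K\mathbf e_1)}=\tau,$$
and let all other moments against $\phi_0,\dots,\phi_H$ vanish. The required equalities follow from (17), since both $1$ and $p_1^{2K}$ occur in $\|p\|^{2K}$ with coefficient 1.

We repeat the construction of Lemma 4.1 without the exponential factor, so that $\hat x(t)=x(t+1)$. Add actuated coordinates with $\dot x_2=u_2$, $\dot x_3=u_3$ and zero initial values, and make two changes.

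In the second group use a rational basis $(b_i)$ of the polynomials of degree at most $h+2$ which contains bases of both $\mathcal F$ and $\mathcal H$. Such a basis exists for any two rational subspaces. Let $\mathcal D$ be the matrix with $\dot b=\mathcal Db$. It is similar to a single Jordan block, so it has a rational cyclic vector $b^*$. Put
$$\dot v=\mathcal Dv+b^*x_3,\qquad v(-1)=b(-1).$$
In the third group keep only $w_1,w_t,\dots,w_{t^h}$, and replace $y_0$ by $y_0-x_2$ in (6).

The first input generates the whole $(y,w)$ subspace, the third generates the $(x_3,v)$ subspace, and the second adds the direction $x_2$. Hence $(A,B)$ is controllable.

Keep the first surface. Take $s_3=x_3$, and let $\Lambda_2$ consist of the $v_i$ corresponding to the basis of $\mathcal H$. In the sliding motion $v_i=b_i(t)$, the function $y$ solves (5), and $x_2$ is an arbitrary polynomial $\chi\in\mathcal H$. The second and third surfaces always contain $x_0$. Prescribe the terminal state
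$$y_0=\dots=y_{2d}=x_2=x_3=0,\qquad v_i=b_i(1),\qquad w_{t^j}=\langle Y_\tau,t^j\rangle\quad(0\le j\le h).$$

Suppose the terminal error is $\varepsilon$. Then $|\langle y-\chi-Y_\tau,t^j\rangle|\le\varepsilon$ for $j\le h$. Since $\chi$ is orthogonal to all $\psi_k$, we get $|\Gamma(y)-\xi(\tau)|\le C\varepsilon$. Theorem 7.1 now gives (b) and necessity in (a).

Conversely, let $\tau\in W$, and take the solution (16) used in Theorem 7.1. There is a polynomial $\chi$ of degree at most $h+2$, divisible by $1-t^2$, which has the same moments of orders $0,\dots,h$ as $y-Y_\tau$. It is orthogonal to all $\psi_k$, so it belongs to $\mathcal H$. With $x_2=\chi$ the terminal state is attained exactly.

The last assertion follows by taking $W$ as in Corollary 7.2(a). ∎

**Remark 4.** The dimensions obtained are very large, and we have not tried to reduce them. The proofs use the facts that some coefficients of the surfaces are fixed and that the others are unbounded. They do not settle the case where all coefficients are free, or the case of a controllable pair with one input.
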